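# THE LIMITS OF RECOVERING CAUSAL POLY-TREES FROM EMPIRICAL PAIR TABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A non-degenerate poly-tree can be recovered from the distributions of its pairs of variables. This paper asks how far the degenerate case can be reached by any method that sees the exact pairwise counts of $m$ observations on $N$ binary variables. If all conditional probabilities are bounded away from 0 and 1 and $m\le cN$, the counts determine the whole sample with high probability, so degeneracy is no obstacle. Our main result is a lower bound showing that more data destroys this information. We exhibit two poly-trees that force opposite directions on one strong branch. For every $m\ge CN\log^3N$, no method tells them apart from the counts with probability above $1/2+o(1)$. The bound follows from an inequality valid for all distributions bounded below by a constant multiple of the uniform one. Its powers of $m$ are optimal, and so is its range of sample sizes, up to logarithmic factors.

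## 1. INTRODUCTION

Rebane and Pearl [1], building on Chow and Liu [2], showed that second-order statistics reveal the skeleton of a non-degenerate poly-tree and every identifiable arrow. For degenerate distributions they turned to statistics of higher order. If the pair distributions are known exactly this is unavoidable, since a noisy exclusive-or leaves all pairs independent.

Measured pair distributions are a different matter. When all the tables are counted from one sample, their errors are dependent, and that dependence reflects interactions of higher order. There are about $N^2/2$ tables, and even those that involve irrelevant variables can help. A better method might therefore recover degenerate poly-trees from the same input. The sample-size lower bounds for poly-trees in [3] and [4] do not settle this, because they concern observers of the full data.

The closest earlier work is that of Liu and Chen [5], who determined the information in such tables when the number of variables is fixed. We let that number grow. For distributions bounded below by a constant multiple of the uniform one, we prove that their rates hold, up to logarithmic factors, as soon as $m\ge CN\log^3N$. For $m\le cN$ the rates fail. Thus the non-degeneracy assumption can be dropped for small samples, while in the worst case it cannot be dropped for large ones. The lower bound places no limit on computation and uses no unproved conjecture.

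## 2. RECOVERY FROM PAIR TABLES

### 2.1 The Problem Statement

Let $P$ be a distribution on $\{\pm1\}^N$, and draw $m$ independent observations, called *rows*. The *pair tables* record how often each pair of variables takes each of its four values. Their joint law is denoted by $P^{[m]}$. Knowing the tables is equivalent to knowing the Gram matrix

$$\sum_{t=1}^m \tilde x_t\tilde x_t^{\mathsf T},\qquad \tilde x_t=(1,x_t). \tag{1}$$

We compare laws by the squared Hellinger distance

$$H^2(p,q)=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2 .$$

Total variation distance is at most $H$. A test between two equally likely hypotheses is therefore correct with probability at most $(1+H)/2$.

Write $U$ for the uniform distribution and $\chi_S(x)=\prod_{i\in S}x_i$. For two distributions $P,Q$, put

$$d_S=E_P\chi_S-E_Q\chi_S,\qquad r(S)=\lceil |S|/2\rceil .$$

Thus $r(S)$ is the number of pairs needed to cover $S$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line and never depend on the dimension or the sample size.

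### 2.2 Summary of Earlier Results

We call a poly-tree *non-degenerate* if every unblocked path carries a dependence. This is the property used in the proofs of [1], now usually called faithfulness. Under it, a maximum weight spanning tree gives the skeleton, and tests of pairwise independence give the identifiable arrows.

Liu and Chen [5, Theorem 4] need no such assumption. For pair tables on a fixed number of variables, with every probability of $P$ and $Q$ at least $\delta$, their theorem says that

$$-\log\Big(1-\tfrac12H^2(P^{[m]},Q^{[m]})\Big)\ \asymp\ \sum_S d_S^2\,m^{2-r(S)} . \tag{2}$$

We have rewritten their differences of marginals in terms of the $d_S$. The implied constants depend on $N$ and $\delta$.

### 2.3 The Limitations of These Results

Necessarily $\delta\le2^{-N}$. The proof of the upper bound in (2) extracts noise from occurrences of particular rows, and it needs a sample exponential in $N$ before that noise is available.

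Some dependence on $N$ is real, since a binary matrix with few rows can often be read back from its Gram matrix. Odlyzko [6] showed that the span of random sign vectors typically contains no other sign vectors, apart from their negatives. Kueng and Tropp [7] gave an efficient factorization for up to about $\sqrt N$ rows in general position. Failure to reconstruct the rows would not give a lower bound for our problem, however. A causal direction is a single bit, and it might survive when the rows do not.

## 3. THE LIMITS OF RECOVERY

### 3.1 The Problem Statement

Let $N\ge7$. Single out variables $A,B,Z_1,\dots,Z_5$, and put

$$w(z)=\frac15\sum_{i=1}^5\prod_{j\ne i}z_j .$$

Consider the two distributions

$$P_\to=2^{-N}\Big(1+\frac{ab}2\Big)\Big(1+\frac{a\,w(z)}2\Big),\qquad
P_\leftarrow=2^{-N}\Big(1+\frac{ab}2\Big)\Big(1+\frac{b\,w(z)}2\Big). \tag{3}$$

They are generated by the poly-trees

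$$\{Z_1,\dots,Z_5\}\to A\to B\qquad\text{and}\qquad A\leftarrow B\leftarrow\{Z_1,\dots,Z_5\}.$$

The other $N-7$ variables are independent fair coins, which we attach as children of $Z_1$ by vacuous branches. All conditional probabilities lie in $[1/4,3/4]$. In both models $A$ and $B$ have correlation $1/2$.

The arrow between $A$ and $B$ is determined by the distribution. To check this, take any poly-tree representation of $P_\to$, and call a node together with its parents a *family*. The function $\log P_\to$ is a sum of terms indexed by families. Hence two variables share a family whenever they are dependent given all the others.

With the remaining $z$'s equal to 1, we have $w=(z_1+z_2+3z_1z_2)/5$. Substitution in (3) shows that $Z_1,Z_2$ are such a pair, and so are $A,Z_1$. By symmetry, any two of $A,Z_1,\dots,Z_5$ share a family. The incidence graph of variables and families has no cycle, so all six lie in one family.

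Parents are mutually independent, whereas $E[A\prod_{j\ne i}Z_j]=1/10$ for every $i$ and all variables have mean zero. The child of this family must therefore be $A$.

The variables $A$ and $B$ also share a family. They are dependent, so they are not both parents in it. Nor is $B$ a parent of $A$, since $E[B\prod_{j\ne i}Z_j]=1/20$. Thus every representation of $P_\to$ contains $A\to B$. Likewise, every representation of $P_\leftarrow$ contains $B\to A$.

We seek the sample sizes at which the pair tables reveal this arrow.

### 3.2 Summary of the Lower Bound Argument

Let $G_k$ be the Gram matrix of $k$ independent uniform vectors in $\{\pm1\}^n$. Let $x$ be one more such vector, the *hidden row*. For $I\subseteq\{1,\dots,n\}$, define

$$F_I=E[\chi_I(x)\mid xx^{\mathsf T}+G_k],\qquad \varphi_I(n,k)=E F_I^2 . \tag{4}$$

The argument has four steps.

1. Show that a block of $O(n\log^2n)$ rows conceals a change in one entry of the hidden row.

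2. Use a fresh block to bound $\varphi_I$ by half of an average of other coefficients $\varphi_{I\triangle J}$.

3. Show by symmetry that $I\triangle J$ is rarely smaller than $I$, and repeat step 2 for $O(\log n)$ rounds.

4. Convert the resulting bound on one row into a bound on the whole sample.

Letting the other rows serve as noise is an idea from noiseless privacy [8], and it is also used in [5]. Step 2 is modelled on the cavity method for spin glasses [9].

### 3.3 Theoretical Basis for the Lower Bound

Theorem 1 is the lower bound, and Theorem 2 shows how little it can be improved.

**Theorem 1.** Fix $\beta\in(0,1)$ and an integer $R\ge1$. There is a constant $C=C(\beta,R)$ with the following property. If $N\ge2$, if $m\ge CN\log^3N$, and if $P(x),Q(x)\ge\beta2^{-N}$ for all $x$, then

$$H^2(P^{[m]},Q^{[m]})\le C\,m^2\sum_S d_S^2\left(\frac{\log^3m}{m}\right)^{\min(r(S),R)} . \tag{5}$$

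We first record four properties of (4).

- $\varphi_I(n,k)$ does not increase with $k$, since additional rows are independent noise.
- $\varphi_I(n,k)$ does not decrease with $n$, since additional columns can be ignored.
- $\varphi_I=0$ when $|I|$ is odd, since $x$ and $-x$ give the same observation.
- $E F_IF_J=0$ when $I\ne J$.

For the last property, negate any set of columns. This preserves the joint law of the hidden row and the observation. If $\sigma$ is the vector of signs applied, it multiplies $F_IF_J$ by $\chi_{I\triangle J}(\sigma)$, which can be made $-1$.

Now fix a column $v$. Let $x^v$ be $x$ with entry $v$ negated, and put $V(x)=x^v(x^v)^{\mathsf T}-xx^{\mathsf T}$. In the three lemmas below, constants depend only on $R$, and we may assume that $n$ is large.

**Lemma 1.** There is an integer $h\le Cn\log^2n$ for which the following holds. Let $\nu$ be the law of $G_h$. For every $x$ there is a probability density $L_x\le2$ with respect to $\nu$ such that $L_x\nu$ is within total variation distance $n^{-R}$ of the law of $G_h+V(x)$. Moreover, $L_x(y)$ is unchanged when a permutation of columns fixing $v$ is applied to both $x$ and $y$.

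**Proof:** Take $g+1$ uniform rows and reveal all columns except $v$. The Gram matrix supplies $n-1$ further integers, each with at most $g+2$ possible values. It therefore gives information at most $n\log(g+2)$ about column $v$. The entries of that column are independent, so by symmetry the information about its first entry is at most $n\log(g+2)/(g+1)$.

By Pinsker's inequality, the total variation distance between $G_g$ and $G_g+V(x)$, averaged over $x$, is at most

$$\sqrt{2n\log(g+2)/(g+1)} .$$

Negating columns shows that the distance is the same for all $x$. With $g=\lceil Cn\log n\rceil$ it is at most $1/10$.

Let $p$ be the law of $G_g$. Fix $x$, write $V=V(x)$, and put $q(y)=\min\{p(y),p(y+V)\}$. The mass of $q$ is at least $9/10$. Draw $\ell=\lceil10R\log n\rceil$ independent matrices from $p$, and independently mark each matrix $y$ with probability $q(y)/p(y)$. By Hoeffding's inequality, at least $2\ell/3$ are marked, except with probability $e^{-\ell/10}\le n^{-R}$. When that many are marked, add $V$ to a uniformly chosen marked matrix.

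The probability of altering position $i$ and ending with $(y_1,\dots,y_\ell)$ is at most

$$\frac3{2\ell}\,q(y_i-V)\prod_{j\ne i}p(y_j)\le\frac3{2\ell}\prod_jp(y_j).$$

Sum over $i$, add up the $\ell$ matrices, and put $h=g\ell$. It follows that the law $\nu_x$ of $G_h+V$ is at most $\frac32\nu$ plus a measure of mass at most $n^{-R}$.

On the support of $\nu$, define $L_x=\min\{\nu_x/\nu,3/2\}+\varepsilon$, where the constant $\varepsilon\le n^{-R}$ restores the total mass to 1. This density has all the stated properties. ∎

**Lemma 2.** There are weights $\kappa_J\ge0$, with sum at most 1 and invariant under permutations fixing $v$, such that for every $I\ni v$ and $k\ge0$,

$$\varphi_I(n,k+h)\le\frac12\sum_J\kappa_J\,\varphi_{I\triangle J}(n,k)+4n^{-R}. \tag{6}$$

**Proof:** Draw $z$ uniformly. Let $x$ be $z$ or $z^v$ with equal probability, so that $x$ is uniform. Using independent Gram matrices $G_k$ and $G_h$, give the observer both

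$$Y_0=zz^{\mathsf T}+G_k\qquad\text{and}\qquad Y_1=xx^{\mathsf T}-zz^{\mathsf T}+G_h .$$

Their sum is the observation in (4) with $k+h$ rows of noise. Hence

$$\varphi_I(n,k+h)\le E\big(E[\chi_I(x)\mid Y_0,Y_1]\big)^2 .$$

The right side is the maximum of $E[2\chi_I(x)f-f^2]$ over functions $f(Y_0,Y_1)$ with $|f|\le1$. It therefore changes by at most $4n^{-R}$ if, when $x=z^v$, we draw $Y_1$ from $L_z\nu$ instead. Make this replacement.

Write $\langle\cdot\rangle$ for expectation over $z$ given $Y_0$. Given $Y_0$, the matrix $Y_1$ has density $(1+\langle L_z(y)\rangle)/2$ with respect to $\nu$. Since $\chi_I(z^v)=-\chi_I(z)$, the conditional mean of $\chi_I(x)$ at $Y_1=y$ is

$$\frac{\langle\chi_I(z)(1-L_z(y))\rangle}{1+\langle L_z(y)\rangle}.$$

Its mean square is consequently at most

$$\frac12\sum_y\nu(y)\,E\,\big\langle\chi_I(z)(1-L_z(y))\big\rangle^2 , \tag{7}$$

where $E$ refers to the unconditional law of $Y_0$.

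Expand $1-L_z(y)=\sum_Jc_J(y)\chi_J(z)$. The bracket in (7) becomes $\sum_Jc_J(y)F_{I\triangle J}(Y_0)$. By orthogonality, (7) equals the first term on the right of (6), with

$$\kappa_J=\sum_y\nu(y)c_J(y)^2 .$$

These weights inherit the symmetry of $L$. Finally, Parseval's identity and $L_z\le2$ give

$$\sum_J\kappa_J=E_z\sum_y\nu(y)L_z(y)^2-1\le1 .\qquad∎$$

**Lemma 3.** If $k\ge Cn\log^3n$, if $0\le j\le R$ and if $|I|\ge2j$, then $\varphi_I(n,k)\le Cn^{-j}$.

**Proof:** Put $\Phi_j(n,k)=\max_{|I|\ge2j}\varphi_I(n,k)$, so that $\Phi_0=1$. Let $j\ge1$, $|I|\ge2j$ and $v\in I$. Add $6R$ columns, and apply Lemma 2 in dimension $n'=n+6R$.

There are $M=n'-1$ columns other than $v$, and the set $I_0=I\setminus\{v\}$ satisfies

$$2j-1\le|I_0|\le M-6R .$$

Under the weights $\kappa$, the set $J_0=J\setminus\{v\}$ is uniform among the subsets of its size. We claim that, for $i<j$, the sets $J$ with $|I\triangle J|=2i$ have total weight at most $Cn^{-(j-i)}$. Each such set has $|I_0\triangle J_0|\le2i$. There are two cases.

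- Suppose $|I_0|\le6R$. Then $|J_0|\le8R$, and $J_0$ contains at least $2j-1-2i\ge j-i$ elements of $I_0$. A uniform set of any such size does so with probability at most $Cn^{-(j-i)}$.

- Suppose $|I_0|>6R$. Then $4R\le|J_0|\le M-4R$. There are at least $cn^{4R}$ sets of each such size, and at most $Cn^{2R}$ sets within distance $2i$ of $I_0$. The probability is at most $Cn^{-2R}$.

This proves the claim. Sets $I\triangle J$ of odd size contribute nothing to (6), so

$$\Phi_j(n,k+h)\le\tfrac12\Phi_j(n',k)+C\sum_{i<j}n^{-(j-i)}\Phi_i(n',k)+4n^{-R}. \tag{8}$$

Let $T=\lceil4R\log n\rceil$ and $n_t=n+6R(T-t)$ for $0\le t\le T$. These dimensions lie in $[n,2n]$. By monotonicity in $k$, one value $h\le Cn\log^2n$ serves in (8) for all of them.

Put $u_j(t)=n^j\Phi_j(n_t,th)$. Then $u_0(t)=1$ and $u_j(0)\le n^R$. For $j\ge1$, (8) gives

$$u_j(t+1)\le\tfrac12u_j(t)+C_0\sum_{i<j}u_i(t),$$

where the last term of (8) has been absorbed into the term $i=0$. With $K=4C_0+1$, induction on $t$ yields

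$$u_j(t)\le K^j\big(1+n^R(3/4)^t\big).$$

At $t=T$ this says that $\Phi_j(n,Th)\le2K^jn^{-j}$. Since $Th\le Cn\log^3n$, the lemma follows. ∎

**Proof of Theorem 1:** Identify a distribution on rows with the law of one row's contribution to (1). Then $P^{[m]}$ is the convolution power $P^{*m}$.

For $0\le u\le1$, let $P_u=(1-u)Q+uP$ and $q_u=P_u^{*m}$. Denote the derivative in $u$ by $\dot q_u$. Integrating the derivative of $\sqrt{q_u}$ gives

$$H^2(q_0,q_1)\le\frac14\int_0^1\sum_y\frac{\dot q_u(y)^2}{q_u(y)}\,du . \tag{9}$$

Since $P_u\ge\beta U$, we have

$$\dot q_u=m\,(P-Q)*P_u^{*(m-1)},\qquad q_u\ge\beta\,U*P_u^{*(m-1)} .$$

Write $P_u=\beta U+(1-\beta)W_u$, with $W_u$ a probability distribution. Then $P_u^{*(m-1)}$ is a mixture of the laws $U^{*k}*W_u^{*(m-1-k)}$, where $k$ is binomial with parameters $m-1$ and $\beta$.

The expression $\sum_y a(y)^2/b(y)$ is jointly convex in $(a,b)$. In particular, it does not increase when $a$ and $b$ are convolved with the same probability law. Therefore

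$$\sum_y\frac{\dot q_u(y)^2}{q_u(y)}\le\frac{m^2}\beta\,E_k\sum_y\frac{\big((P-Q)*U^{*k}\big)(y)^2}{U^{*(k+1)}(y)} . \tag{10}$$

Multiplying $(1,x)$ by an independent fair sign does not change its contribution to (1). Under $U$, the resulting vector is uniform in $\{\pm1\}^{N+1}$. The character $\chi_S(x)$ becomes $\chi_{S'}$ of that vector, where $S'$ is $S$ with the constant column adjoined if $|S|$ is odd. Thus $|S'|=2r(S)$.

Now $P-Q=U\sum_Sd_S\chi_S$. By orthogonality, the inner sum in (10) equals

$$E\Big(\sum_Sd_SF_{S'}\Big)^2=\sum_Sd_S^2\,\varphi_{S'}(N+1,k).$$

Choose $n=\lfloor cm/\log^3m\rfloor$, with $c$ small enough that Lemma 3 applies whenever $k\ge\beta(m-1)/2$. If the constant in the theorem is large enough, then $n\ge N+1$. Smaller values of $k$ have probability at most $e^{-cm}$, and always $\varphi\le1$. Monotonicity in the dimension now gives

$$E_k\,\varphi_{S'}(N+1,k)\le Cn^{-\min(r(S),R)} .$$

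Substitution in (10) and (9) proves (5). ∎

Part (a) of the next theorem is the moment argument of [5]. Part (b) adapts the span argument of [6] to dependent variables.

**Theorem 2.**

(a) Let $P=(1+\theta\chi_S)U$, where $|S|\ge3$ and $0<\theta\le1/2$. For all $m$ and $N$,

$$H^2(P^{[m]},U^{[m]})\ge c\,\theta^2m^{2-r(S)},$$

with $c$ depending only on $|S|$.

(b) Suppose that, in some order of the variables, every conditional probability of a variable given its predecessors lies in $[\eta,1-\eta]$, where $\eta>0$. There is $c=c(\eta)>0$ such that, for $m\le cN$, the pair tables determine the sample up to the order of its rows with probability at least $1-2e^{-cN}$.

**Proof:** (a) Split $S$ into $r=r(S)$ nonempty parts $S_i$ of size at most two. The statistic

$$D=\prod_{i=1}^r\Big(m^{-1/2}\sum_t\chi_{S_i}(x_t)\Big)$$

is a function of the tables, and its mean under $U$ is zero. Under $P$, only terms that use the same row in all $r$ factors contribute, so its mean is $\theta m^{1-r/2}$.

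Under either law, each factor is a normalized sum of independent fair signs. Hölder's inequality therefore bounds $ED^2$ by a constant. The claim follows from the Cauchy–Schwarz inequality

$$(E_PD-E_UD)^2\le2H^2\,(E_PD^2+E_UD^2).$$

(b) Let $X$ be the $m\times(N+1)$ matrix with rows $\tilde x_t$, and expose its columns in the given order. Given the past, a new column has independent entries. It escapes any fixed proper subspace with probability at least $\eta$. For small $c$, the first half of the columns therefore has rank $m$, except with probability $e^{-cN}$.

On that event, at most $2^m$ vectors $\alpha\in\mathbb R^m$ have inner product $\pm1$ with every column in the first half. Suppose such an $\alpha$ has at least two nonzero entries. Varying two corresponding entries of a later column produces at least three distinct inner products. Hence that column has inner product $\pm1$ with $\alpha$ with conditional probability at most $1-\eta^2$.

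Except with probability $2^m(1-\eta^2)^{\lfloor N/2\rfloor}\le e^{-cN}$, the only sign vectors in the row space of $X$ are thus its rows and their negatives.

Any sample with the same Gram matrix has the same row space. Its rows begin with 1, so they are rows of $X$. Its rank is $m$, so each row of $X$ occurs exactly once. ∎

Part (b) covers every poly-tree with conditional probabilities in $[\eta,1-\eta]$, whatever its in-degrees or degeneracies. For $m\le cN$, any higher-order test can thus be carried out from the pair tables, by exhaustive search for the sample.

**Corollary:** Let the data come from $P_\to$ or $P_\leftarrow$ with equal probability.

1. If $m\le cN$, some method using only the pair tables orients the branch between $A$ and $B$ with error probability at most $e^{-m/3200}+2e^{-cN}$.

2. If $m\ge CN\log^3N$, every such method has error probability at least

$$\frac12-\frac{C\log^{9/2}m}{\sqrt m}.$$

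**Proof:** The statistic $(a-b)w(z)$ lies in $[-2,2]$. Its mean is $1/20$ under $P_\to$ and $-1/20$ under $P_\leftarrow$. Recover the rows by Theorem 2(b) and use the sign of its sample mean. Hoeffding's inequality gives the first claim.

For the second, both distributions are at least $2^{-N}/4$, and

$$P_\to-P_\leftarrow=2^{-N}(a-b)w(z)/4 .$$

Thus $d_S=\pm1/20$ on ten sets of size five, and $d_S=0$ elsewhere. Theorem 1 with $R=3$ gives $H^2\le C\log^9m/m$. ∎

### 3.4 The Non-Degenerate Case

Non-degeneracy does not remove the obstruction at any prescribed sample size. Meek [10] proved that, for a fixed directed acyclic graph on discrete variables, the unfaithful parameters have Lebesgue measure zero. Given any $m_0\ge CN\log^3N$, we may therefore perturb the two poly-trees of Section 3.1 into non-degenerate ones, moving each distribution by at most $m_0^{-2}$ in total variation. For $m\le m_0$, the two bounds of the Corollary change by at most $1/m_0$.

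The perturbed poly-trees have different skeletons. By [1] their exact pair distributions differ, so their tables can be told apart as $m\to\infty$. For large $N$, the same two non-degenerate models thus pass through three regimes:

| Sample size | Best error probability from the pair tables |
|---|---|
| $1\ll m\le cN$ | near $0$ |
| $CN\log^3N\le m\le m_0$ | near $1/2$ |
| $m\to\infty$ | tends to $0$ |

## 4. CONCLUSIONS

For binary poly-trees with conditional probabilities bounded away from 0 and 1, empirical pair tables are as good as the raw data up to a sample size linear in the number of variables. This guarantee cannot be extended beyond order $N\log^3N$, even for one strong branch in a poly-tree of in-degree five.

The loss is already large with two parents. Consider a noisy exclusive-or among fair coins, and measure information by squared Hellinger distance from independence. The tables of $m\le cN$ rows retain essentially the whole sample. By Theorems 1 and 2(a), the tables of $m\ge CN\log^3N$ rows are worth only between $c$ and $C\log^6m$ raw observations.

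We have not determined the logarithmic factors. Also, the hypothesis $P,Q\ge\beta U$ of Theorem 1 suffices for the worst-case bound, but it excludes poly-trees with a growing number of strong branches. Whether a similar inequality holds for those remains open.

## REFERENCES

1. Rebane, G., and Pearl, J., "The Recovery of Causal Poly-Trees from Statistical Data," *Third Workshop on Uncertainty in Artificial Intelligence* (1987), arXiv:1304.2736.

2. Chow, C.K., and Liu, C.N., "Approximating Discrete Probability Distributions with Dependence Trees," *IEEE Transactions on Information Theory*, Vol. 14 (1968), pp. 462-467.

3. Lou, X., Hu, Y., and Li, X., "Learning Linear Polytree Structural Equation Models," arXiv:2107.10955.

4. Choo, D., Yang, J.Q., Bhattacharyya, A., and Canonne, C.L., "Learning Bounded-Degree Polytrees with Known Skeleton," arXiv:2310.06333.

5. Liu, W., and Chen, F., "Causal Discovery from Batched Marginal Tables: Information Loss, Sharp Thresholds and Finite-Sample Recovery," arXiv:2612.47709.

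6. Odlyzko, A.M., "On Subspaces Spanned by Random Selections of ±1 Vectors," *Journal of Combinatorial Theory, Series A*, Vol. 47 (1988), pp. 124-133.

7. Kueng, R., and Tropp, J.A., "Binary Component Decomposition Part I: The Positive-Semidefinite Case," arXiv:1907.13603.

8. Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S., and Thakurta, A., "Noiseless Database Privacy," *ASIACRYPT* (2011).

9. Talagrand, M., *Mean Field Models for Spin Glasses, Volume I*, Springer, 2011.

10. Meek, C., "Strong Completeness and Faithfulness in Bayesian Networks," *Eleventh Conference on Uncertainty in Artificial Intelligence* (1995), arXiv:1302.4973.
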